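# Symplectic algorithms and the logarithmic horizon for stable manifolds in optimal control

Claude

*Autonomous unpublished manuscript*

**Abstract.** The stable manifold method computes an optimal feedback by integrating a Hamiltonian system backward from an equilibrium. We study its range for control-affine problems with bounded smooth data, a Lipschitz value function $V$, and uniformly stabilizable linearizations along nearly optimal arcs. For a symplectic method of order $r$ and step size $h$, the numerical stable manifold has a point over every state $x$ with $1+V(x)\le ch^{-r}$, and the least cost of its orbits gives $V(x)$ with error $O(h^r(1+V(x)))$. Caustics and degenerate minimizers are allowed. For fully actuated systems the estimate holds on the whole state space.

Conversely, consider any B-series method that is not conjugate symplectic, for instance any explicit Runge–Kutta method. There is a problem in the same class, with smooth $V$, for which the numerical stable orbits with bounded costate miss balls of fixed radius on which $V=O(\log(1/h))$. Conjugate symplectic B-series methods keep the range $h^{-r}$, up to an $O(h^r)$ shift of the state and a residual of arbitrarily high order in each step.

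## 1. Introduction

The optimal trajectories of an infinite horizon regulator problem lie on the stable manifold of a Hamiltonian system. Sakamoto and van der Schaft [17] turned this fact into a numerical method for the Hamilton–Jacobi equation. Chen and Zhu [7] proposed to compute only a small piece of the manifold by iteration, and to enlarge it with a symplectic integrator while monitoring the Hamiltonian. In their experiment the Störmer–Verlet scheme passes this *Hamiltonian check* on a much larger domain than a Runge–Kutta scheme.

It is not clear that symplecticity also improves the control. Conservation of energy is one scalar condition, and the extension runs in the unstable direction, so standard error bounds contain a factor $e^{CT}$, where $T$ is the time needed to approach the equilibrium. The bounds in [6] for closed loop trajectories contain such a factor too. Estimates of this type stop at $T\approx\log(1/h)$. Moreover, the stable manifold may fold over the state space, and one must then select its cheapest sheet [9].

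Chyba, Hairer and Vilmart [8] asked whether symplectic integrators are useful in optimal control. They found an advantage in one example and none in others, where the time intervals are too short. McLachlan and Offen [15] showed that symplecticity matters for certain bifurcations of boundary value problems. High order convergence near a coercive minimizer on a fixed interval is due to Hager [10]; see also [20]. For nonsmooth value functions, Sandberg and Szepessy [19] and Sandberg [18] analyzed the symplectic Euler method, and the first order bound in [18] contains $e^{CT}$. Bouillard, Faou and Zavidovique [2] obtained an error linear in time for a first order Lax–Oleinik scheme with a separable, convex, periodic Hamiltonian.

We prove that symplecticity, up to conjugacy, decides whether the logarithmic horizon can be passed on every problem of a natural class. We assume bounded smooth data, a Lipschitz value function $V$, and uniform stabilizability along nearly optimal arcs (Assumptions 1–3). The step size is constant, the costate is confined to an arbitrarily large fixed ball, and $V(x)$ measures the horizon.

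- Every symplectic method of order $r$ with a bounded generating function, such as a symplectic partitioned Runge–Kutta method, computes $V(x)$ with error $O(h^r(1+V(x)))$ as long as this quantity is small (Theorem 3.1). For fully actuated systems the relative error is $O(h^r)$ on all of $\mathbb R^d$ (Theorem 3.2).
- Conjugate symplectic B-series methods have the same range, if an $O(h^r)$ shift of the state and a high order residual are allowed. Every other B-series method fails at horizon $O(\log(1/h))$ on some problem of the class, although the exact stable manifold of that problem is a smooth global graph (Theorem 4.1).

The proof of Theorem 3.1 does not follow individual trajectories. It produces a numerical orbit as a critical point of a discrete action. This idea comes from symplectic topology: we use Chaperon's broken trajectories [4] and the stability of minimax values under uniformly small perturbations [22]. The main difficulty is to bound the costate of the critical orbit independently of its length. For the converse, we convert the algebraic obstruction of Chartier, Faou and Murua [5] into a nonexact error in the costate, and amplify this error by a solenoid attractor [21].

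Section 2 fixes the setting. Section 3 states the estimates for symplectic algorithms, and Section 4 treats general B-series methods. The example is constructed in Section 5. The Appendix contains the proofs of Theorems 3.1 and 3.2 and of Lemma 4.1.

## 2. The Hamilton–Jacobi equation and the numerical stable manifolds

### 2.1. The control problem

Consider
$$\dot x=f(x)+g(x)u,\quad x\in\mathbb R^d,\qquad V(x)=\inf_u\int_0^\infty\big(q(x(t))+\tfrac12|u(t)|^2\big)\,dt. \tag{2.1}$$
The Hamilton–Jacobi equation is $H(x,\nabla V)=0$, where
$$H(x,p)=p\cdot f(x)-\tfrac12|g(x)^Tp|^2+q(x).$$
We write $z=(x,p)$ and denote by $\varphi_t$ the flow of $\dot x=H_p$, $\dot p=-H_x$. Along this flow the control is $u=-g^Tp$ and the running cost is
$$\ell=H-p\cdot H_p=q+\tfrac12|g^Tp|^2.$$
The class $C_b^\infty$ consists of the smooth functions that are bounded together with each of their derivatives.

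**Assumption 1.** $f,g,q\in C_b^\infty$, $f(0)=0$, $q(0)=0$, $q(x)\ge a\min(1,|x|^2)$ for some $a>0$, and $(Df(0),g(0))$ is stabilizable.

**Assumption 2.** $V$ is finite and Lipschitz, with constant $L_0$.

A trajectory $(x,u)$ on $[0,T_0]$ is called *$\delta$-optimal* if
$$\int_0^{T_0}\big(q+\tfrac12|u|^2\big)\,dt+V(x(T_0))\le V(x(0))+\delta.$$
Let $A(t)=\partial_x(f+gu)$ along it, with $u$ held fixed.

**Assumption 3.** There are $T_0,\delta,K>0$ such that, along every $\delta$-optimal trajectory, all solutions of $\dot\eta=-A(t)^T\eta$ satisfy
$$|\eta(0)|\le\tfrac12|\eta(T_0)|+K\int_0^{T_0}\big(|g^T\eta|+|f\cdot\eta|\big)\,dt. \tag{2.2}$$

This is the dual form of stabilizability of the linearized system, with time reparametrization allowed as an extra input. If the system is *fully actuated*, that is, $gg^T\ge aI$, then Assumptions 2 and 3 follow from Assumption 1.

We use three standard consequences of Assumptions 1 and 2; see [3, 12, 17].

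**(F1)** Near $0$, $V$ is smooth with positive definite Hessian, and the graph of $\nabla V$ is the local stable manifold of the hyperbolic equilibrium $z=0$. The functions $\min(1,V)$ and $\min(1,|x|^2)$ are comparable.

**(F2)** Every $x$ has an optimal trajectory. It is the projection of an orbit $z^*(t)=(x^*,p^*)\to0$ of $\varphi_t$. Moreover $|p^*|\le L_0$, because $p^*(t)$ is a supergradient of $V$ at $x^*(t)$.

**(F3)** $H(x,\xi)\ge0$ for every $\xi$ in the Clarke gradient $\partial V(x)$. Along a Lipschitz curve, for almost every $t$, we have $\frac d{dt}V(x(t))=\xi\cdot\dot x$ for some such $\xi$.

### 2.2. Numerical orbits

Let $\Sigma_L=\{|p|\le L\}$. A *method of order $r\ge1$* is a family of maps $\Phi_h$ with $\Phi_h(0)=0$ and the following property. For each $L$, the map $(h,z)\mapsto\Phi_h(z)-z$ is $C_b^\infty$ on some $[0,h_L]\times\Sigma_L$, and $\Phi_h-\varphi_h=O(h^{r+1})$ there.

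We call the method *symplectic* if $(X,P)=\Phi_h(x,p)$ is given by
$$X=x+G^\Phi_P(x,P),\qquad p=P+G^\Phi_x(x,P), \tag{2.3}$$
where $G^\Phi$ is $C_b^\infty$ in $(h,x,P)$ on such sets and $G^\Phi(0,0)=0$. This holds for symplectic partitioned Runge–Kutta methods [11, VI.5], including Störmer–Verlet, and for their compositions. The exact flow has such a function $G^\varphi$.

The Taylor coefficients in $h$ of $k_h=G^\Phi-G^\varphi$ up to order $r$ have zero gradient and vanish at the origin. Hence
$$\|k_h\|_{C^2(\Sigma_L)}\le Ch^{r+1},\qquad k_h(0)=0,\quad\nabla k_h(0)=0. \tag{2.4}$$

**Definition 2.1.** Let $r+1\le N\le\infty$, with $h^\infty=0$. An *$(L,N)$-orbit* is a sequence $z_n=(x_n,p_n)\in\Sigma_L$, $n\ge0$, such that
$$|z_{n+1}-\Phi_h(z_n)|\le h^N,\qquad z_n\to0.$$
Its *cost* is $\sum_n\ell_h(z_n)$, where $\ell_h(z)=\int_0^h\ell(\varphi_tz)\,dt$. The *numerical stable manifold* $\Lambda_h^{L,N}$ is the set of initial points of these orbits. The *numerical value* $V_h^{L,N}(x)$ is the infimum of the costs of those with $x_0=x$. It is $+\infty$ if there are none.

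For $N=\infty$ the orbits are exact. They arise by extending the local stable manifold of the scheme backward, with $\Phi_h$ the inverse of the backward step. A finite $N$ allows a residual, such as that of a Newton iteration.

We also need the local theory.

**(F4)** For a symplectic method there is a small ball $\mathcal O$ about $0$ and, for small $h$, a smooth function $U_h$ on $2\mathcal O$ with $\|U_h-V\|_{C^1}\le Ch^r$. The exact orbit of $(x,\nabla U_h(x))$ satisfies $|z_n|\le Ce^{-cnh}|x|$ and $|p_n-\nabla V(x_n)|\le Ch^r$.

This is the stable manifold theorem, with Lipschitz dependence on the map, applied to $\Phi_h^{\lceil1/h\rceil}$; see also [1]. The manifold is the graph of a gradient because the symplectic form is invariant and tangent vectors to the manifold contract.

## 3. Extension by symplectic algorithms: error estimates

**Theorem 3.1.** *Let Assumptions 1–3 hold, and let $\Phi$ be a symplectic method of order $r$. For every sufficiently large $L$ there are $c,C>0$ with the following property. If $h^r(1+V(x))\le c$, then $\Lambda_h^{L,\infty}$ has a point over $x$, and*
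$$|V_h^{L,N}(x)-V(x)|\le Ch^r(1+V(x)),\qquad r+1\le N\le\infty. \tag{3.1}$$
*The lower bound on $V_h^{L,N}(x)$ in (3.1) holds for every method of order $r$, all $x$ and all small $h$.*

**Theorem 3.2.** *Let Assumption 1 hold, let the system be fully actuated, and let $\Phi$ be a symplectic method of order $r$. For every sufficiently large $L$ there are $h_0,C>0$ such that, for $h\le h_0$, the set $\Lambda_h^{L,\infty}$ projects onto $\mathbb R^d$ and*
$$|V_h^{L,\infty}(x)-V(x)|\le Ch^rV(x)\qquad\text{for all }x\in\mathbb R^d.$$

The proofs are in the Appendix. They require no uniqueness or nondegeneracy of optimal trajectories, no differentiability of $V$ away from $0$, and no sign condition on the weights of the method.

**Remark 3.1.** For unbounded data, such as those of [7], suppose that $\Omega=\{V<\bar V\}$ is bounded. Modify the data outside a neighborhood of $\overline\Omega$ so that Assumption 1 holds. Suppose that $\min(V,\bar V)$ satisfies Assumption 2, and also Assumption 3 for arcs starting in $\Omega$. Then (3.1) holds for $V(x)\le\bar V-1$ under the same smallness condition. The proof is unchanged, with $\min(V,\bar V)$ in place of $V$.

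Theorem 3.1 gives a controller for the true system. At the current state $y$, choose an exact orbit from $y$ of cost at most $V_h^{L,\infty}(y)+h^r$. Apply the control $-g^Tp$ of the arcs $\varphi_t(z_n)$, $0\le t<h$, for $\lceil1/h\rceil$ steps. Then measure the state and repeat.

**Corollary 3.1.** *Under the hypotheses of Theorem 3.1, let $\mathcal U$ be a neighborhood of $0$. There are $c,C>0$ such that, if $h^r(1+V(x))\le c$, this controller steers $x$ into $\mathcal U$ at a time $t_1\le C(1+V(x))$, and*
$$\int_0^{t_1}\big(q+\tfrac12|u|^2\big)\,dt+V(x(t_1))\le V(x)+Ch^r(1+V(x))^2.$$

*Proof.* During one round the true trajectory is $O(h^r)$-close to the numerical one. Apply the upper bound in (3.1) to the whole orbit and the lower bound to its unused part. It follows that the cost of the round, plus $V$ at its end, is at most $V(y)+Ch^r(1+V(y))$. A round starting outside $\mathcal U$ costs at least some $c_1>0$. For small $c$, therefore, $V$ drops by $c_1/2$ in each such round. Sum over at most $2V(x)/c_1$ rounds. $\square$

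## 4. Extension by general-purpose algorithms: the logarithmic horizon

A *B-series method* is a method whose expansion in $h$ is a B-series. All Runge–Kutta methods are of this kind. We recall the facts needed from [11, Chapters III, VI, IX].

For a vector field $X$, a B-series method of order $r$ has the truncated modified fields
$$\tilde X_N=X+\sum_{r<j\le N}h^{j-1}b_j(X),$$
where $b_j$ is a linear combination of elementary differentials of order $j$. The time-$h$ flow of $\tilde X_N$ differs from $\Phi_h$ by $O(h^{N+1})$.

An affine map that carries one vector field to another also carries their modified fields to each other; see [14]. Thus modified fields respect linear changes of variables, closed subsystems and invariant affine subspaces.

The method is *conjugate symplectic* if a formal B-series change of variables $\mathrm{id}+O(h)$ turns it into a symplectic B-series. The trapezoidal rule is an example. Such a change does not affect the stability function $\mathcal R$, and symplecticity forces $\mathcal R(s)\mathcal R(-s)=1$. Hence no explicit Runge–Kutta method is conjugate symplectic.

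**Theorem 4.1.** *Let $\Phi$ be a B-series method of order $r$.*

**(a)** *Suppose that $\Phi$ is conjugate symplectic. Let Assumptions 1–3 hold, let $r+1\le N<\infty$, and let $L$ be sufficiently large. There are $c,C>0$ such that, if $h^r(1+V(x))\le c$, then some $\tilde x$ satisfies*
$$|\tilde x-x|\le Ch^r,\qquad |V_h^{L,N}(\tilde x)-V(x)|\le Ch^r(1+V(x)).$$

**(b)** *Suppose that $\Phi$ is not conjugate symplectic. Then there exist an integer $k\ge r$, a problem that satisfies Assumptions 1–3 and has $\nabla V\in C_b^\infty$, and translates $\Omega_j$, $j\ge2$, of a compact set with nonempty interior, on which $V$ is comparable to $j$. None of these depends on $h$. For every $L$, every $k+2\le N\le\infty$ and all small $h$,*
$$|p-\nabla V(x)|\ge c\,h^k(3/2)^j\qquad\text{if }(x,p)\in\Lambda_h^{L,N},\ x\in\Omega_j. \tag{4.1}$$
*In particular, $\Lambda_h^{L,N}$ has no point over $\Omega_j$ once $j\ge C\log(1/h)$, and $V_h^{L,N}=+\infty$ there.*

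On this problem, a method of type (b) needs $h\le Ce^{-cj}$ merely to reach $\Omega_j$. By Theorem 3.1, Störmer–Verlet computes $V$ on $\Omega_j$ to a prescribed accuracy with $h$ of order $j^{-1/2}$.

The following lemma is proved in the Appendix.

**Lemma 4.1.** **(a)** *If $\Phi$ is conjugate symplectic, then for each finite $N$ there is a finite B-series $\Xi_h=\mathrm{id}+O(h^r)$ such that, on Hamiltonian systems,*
$$\Xi_h\circ\Phi_h\circ\Xi_h^{-1}=\Psi_h+O(h^{N+1}).$$
*Here $\Psi_h$ is the time-$h$ flow of $H+\sum_{r<j\le N}h^{j-1}H_j$, and the $H_j$ are polynomials in the derivatives of $H$.*

**(b)** *Otherwise there exist $k\ge r$, $\mu\ne0$ and a smooth complete system*
$$\dot\theta=1,\qquad\dot y=F(\theta,y),\qquad\dot y_0=F_1y_2+y_1F_2,\qquad y=(y_1,\dots,y_n), \tag{4.2}$$
*with the following properties. The field $F$ vanishes for $\theta$ outside an interval $[\theta_1,\theta_2]\subset(-3,-2)$. When a solution of $\tilde X_{k+1}$ crosses this interval, $y_0-y_1y_2$ changes by $\mu h^k+O(h^{k+1})$, uniformly for bounded initial data.*

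*Proof of Theorem 4.1(a).* The family $\Psi_h$ is a symplectic method of order $r$. Let $(\bar z_n)$ be the exact orbit of $\Psi_h$ over $x$ constructed in Section A.1. It enters the local stable manifold within time $C(1+V(x))$, and then decays exponentially.

For large $L$ and small $h$, the sequence $z_n=\Xi_h^{-1}(\bar z_n)$ is an $(L,N)$-orbit of $\Phi_h$. Since $|z_n-\bar z_n|\le Ch^r\min(1,|\bar z_n|)$, the two costs differ by at most $Ch^r(1+V(x))$. Take $\tilde x=x_0$. The lower bound follows from the last assertion of Theorem 3.1 and Assumption 2. $\square$

Part (b) is proved in the next section.

## 5. Example

Fix $F,k,\mu$ from Lemma 4.1(b). We use inverse optimality: we prescribe the closed loop field $v$ and the value function $V$, and then define $f$ and $q$.

### 5.1. Construction of the control problem

The state is $x=(\theta,x')$, where $x'=(\zeta,\sigma,w,y)$, $\zeta,\sigma,w\in\mathbb R^2=\mathbb C$ and $y\in\mathbb R^n$. We use the following notation.

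- $J$ is the rotation of $\mathbb R^2$ by $\pi/2$, and $\kappa=1/100$.
- $\psi$ is a smooth map with $\psi(\zeta)=\zeta^2/|\zeta|^2$ for $|\zeta|\ge1/2$.
- $\beta\in C_c^\infty(0,1)$ is nonnegative with integral $1$.
- $s(\theta)$ is smooth and nonincreasing. It equals $1$ for $\theta\le-1$, $-\theta$ near $0$, and $-1$ for $\theta\ge1$.

We put $v=(s(\theta),v')$ and define $v'$ in three regions.

*The region $\theta\le-3$.* Here $v'$ has period $3$ in $\theta$. With $\vartheta=\theta\bmod3$, let
$$v'=\begin{cases}0,&0\le\vartheta\le1,\\ \beta(\vartheta-1)\,(0,\psi(\zeta)/\kappa,0,0),&1\le\vartheta\le2,\\ \beta(\vartheta-2)\big(\tfrac\pi2(\sigma,-\zeta,0,0)+x'\log\kappa\big),&2\le\vartheta\le3.\end{cases}$$
The period map is
$$S(\zeta,\sigma,w,y)=(\psi(\zeta)+\kappa\sigma,\,-\kappa\zeta,\,\kappa w,\,\kappa y).$$
It sends $\mathcal N=\{\frac34\le|\zeta|\le\frac54,\ |(\sigma,w,y)|\le1\}$ into the interior of $\mathcal N$. Let $g_1$ be the vector field $\beta(\vartheta)J\zeta\cdot\partial_\zeta$ in this region, and zero elsewhere.

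*The region $-3\le\theta\le-2$.* Let $v'=(0,0,F_1(\theta,y)\zeta,F(\theta,y))$.

*The region $\theta\ge-2$.* Let $v'=-\beta_0(\theta)\nabla Q(x')$ with $Q=\frac12|x'|^2$. Here $\beta_0\ge0$ is smooth, vanishes near $-2$, and equals $1$ for $\theta\ge-1$.

Put $\Omega_j=[-3j,-3j+1]\times\mathcal N$. Let $\Gamma$ be the closure of the union of the forward trajectories of $v$ from the sets $\Omega_j$, $j\ge2$. It contains $0$, and $|x'|\le R_0-1$ on $\Gamma$ for some $R_0$. Choose $\chi\in C_c^\infty(-3,-2)$ equal to $1$ near $[\theta_1,\theta_2]$, and set
$$Z=\chi(\theta)\,y_2\,\zeta\cdot Jw,\qquad V=a_0\big(\sqrt{1+\theta^2}-1\big)+Q(x')+Z.$$

We now modify these objects where $|x'|>R_0$. We make $Q$ radial, convex, and affine in $|x'|$ at infinity. We multiply $Z$, $g_1$, and the part of $v'$ in $\theta\le-2$ by a cutoff in $x'$. Then $v,g_1,\nabla V\in C_b^\infty$, and all trajectories of $v$ tend to $0$.

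For large $a_0$ we have $-v\cdot\nabla V\ge c\min(1,|x|^2)$. Indeed, this quantity is at least $a_0/\sqrt2-C$ for $\theta\le-1$. For $\theta\ge-1$ it equals $-a_0\theta s(\theta)/\sqrt{1+\theta^2}+|\nabla Q|^2$.

Let $\delta_1\in(0,1)$ be the small number fixed in Section 5.2. Take $\omega\in C_b^\infty$ that vanishes within distance $\delta_1$ of $\Gamma$ and equals $1$ beyond distance $2\delta_1$. Define
$$g=\alpha\,(g_1,\ \omega I_d),\qquad f=v+gg^T\nabla V,\qquad q=-v\cdot\nabla V-\tfrac12|g^T\nabla V|^2.$$
Near $0$ we have $g=0$ and $f=-x$. Hence Assumption 1 holds for small $\alpha>0$. Along every controlled trajectory,
$$q+\tfrac12|u|^2+\tfrac d{dt}V=\tfrac12|u-u^*(x)|^2,\qquad u^*=-g^T\nabla V. \tag{5.1}$$
Trajectories of finite cost tend to $0$, and $f+gu^*=v$. So $V$ is the value function, and Assumption 2 holds. The Hamiltonian is
$$H=(p-\nabla V)\cdot v-\tfrac12|g^T(p-\nabla V)|^2. \tag{5.2}$$

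### 5.2. Verification of Assumption 3

At a point of $\mathcal N$, any covector $\eta^+$ in the variables $x'$ satisfies
$$DS^T\eta^+=2\,(\eta_\zeta^+\cdot J\psi(\zeta))\,\frac{(J\zeta,0,0,0)}{|\zeta|^2}+e,\qquad|e|\le\kappa|\eta^+|. \tag{5.3}$$

Consider first a trajectory of $v$ in $\Gamma$ and a solution $\eta=(\eta_\theta,\eta')$ of $\dot\eta=-Dv^T\eta$. The component $\eta'$ obeys a closed equation. Over a full period we have $\int|g_1\cdot\eta|\,dt=|\eta_\zeta\cdot J\zeta|$, with the right side evaluated at the start. By (5.3),
$$|\eta'(\text{start})|\le\kappa|\eta'(\text{end})|+\tfrac43\int|g_1\cdot\eta|\,dt.$$
For $\theta\ge-1$ we have $\dot\eta'=\eta'$. The remaining parts of any time interval have bounded total length. Since $\kappa<e^{-3}$,
$$|\eta'(0)|\le Ce^{-T_0}|\eta'(T_0)|+C\int_0^{T_0}|g_1\cdot\eta|\,dt.$$

If $\theta(0)\le-1$, then $|\eta_\theta(0)|\le|v\cdot\eta|+C|\eta'(0)|$, and $v\cdot\eta$ is constant in time. If $-1\le\theta(0)\le0$, then $\dot\eta_\theta=-s'(\theta)\eta_\theta$, so $|\eta_\theta(0)|\le Ce^{-T_0}|\eta_\theta(T_0)|$. For large $T_0$ and $K$ we obtain
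$$|\eta(0)|\le\tfrac18|\eta(T_0)|+K\int_0^{T_0}\big(|g_1\cdot\eta|+|v\cdot\eta|\big)\,dt. \tag{5.4}$$

A small $L^1$ perturbation of the coefficients changes each term of such an inequality by a small multiple of $|\eta(T_0)|$. We can therefore fix $\delta_1$ so that (5.4) holds with $\frac14$ for trajectories of $v$ starting within $3\delta_1$ of $\Gamma$. Any other trajectory has $\omega=1$ on an initial interval of fixed length. Hence (5.4) holds along every trajectory of $v$, with $\frac14$, with $|g^T\eta|$ in place of $|g_1\cdot\eta|$, and with a larger $K$.

Along these trajectories $Dv=A(t)+g\,Du^*$ and $v=f+gu^*$. Passing from $(Dv,v)$ to $(A,f)$ thus adds only a multiple of $\int|g^T\eta|$. Finally, by (5.1), a $\delta$-optimal trajectory is $O(\sqrt\delta)$-close to a trajectory of $v$, uniformly in the state and in $L^2$ for the control. A second perturbation gives (2.2) for small $\delta$.

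### 5.3. The numerical orbits

It suffices to treat $N=k+2$. Let $(z_n)$ be an $(L,k+2)$-orbit with $x_0\in\Omega_j$. On a time interval of bounded length, it is $O(h)$-close to an exact solution and $O(h^{k+1})$-close to a solution of $\tilde X_{k+1}$. These solutions may be started at either end of the interval. All constants below are independent of $j$.

Near $\Gamma$ the control only rotates $\zeta$ inside the sets $\Omega_i$. An exact solution starting over $\Omega_i$ therefore stays over $\Gamma$ and ends its period in $S(\mathcal N)$, whatever its costate. Since $S(\mathcal N)$ lies in the interior of $\mathcal N$, induction over the periods shows that $x_n$ stays within $O(h)$ of $\Gamma$. This remains true after the last period, because $v=-x$ near $0$. Thus $\omega$ and the cutoffs play no role.

Write $p=(p_\theta,p')$ and make the linear canonical change $\eta=p'-x'$. By (5.2), $\dot\theta=s(\theta)$, and $(x',\eta)$ obeys Hamilton's equations for
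$$\eta\cdot v'-v\cdot\nabla Z-\tfrac{\alpha^2}2(g_1\cdot\eta)^2.$$
This is a closed subsystem. We follow the orbit backward through the three regions.

*Step 1. There is no error near the equilibrium.* For $\theta\ge-2$ the equation is $\dot\eta=\beta_0\eta$, and the modified equation is $\dot\eta=(\beta_0+O(h))\eta$. For $\theta\ge-1$ this gives
$$|\eta_{n+1}|\ge(1+h/2)|\eta_n|-Ch^{k+2}.$$
Since $\eta_n$ is bounded, $\eta_n=O(h^{k+1})$ there. The same bound follows at $\theta=-2$.

*Step 2. The method creates a nonexact error.* For $-3\le\theta\le-2$, put $\phi=\chi'y_2+F_2$. Then $v\cdot\nabla Z=\phi\,\zeta\cdot Jw$. The variables $\zeta,\sigma,\eta_\sigma$ are constant, and
$$\dot y=F,\quad\dot w=F_1\zeta,\quad\dot\eta_w=-\phi J\zeta,\quad\dot\eta_\zeta=-F_1\eta_w+\phi Jw. \tag{5.5}$$
For fixed $\zeta$ and $w_0$, the affine map
$$w=w_0+y_1\zeta,\qquad\eta_w=-BJ\zeta,\qquad\eta_\zeta=y_0J\zeta+BJw_0$$
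carries the system
$$\dot\theta=1,\qquad\dot y=F,\qquad\dot B=\phi,\qquad\dot y_0=F_1B+y_1\phi \tag{5.6}$$
to (5.5). By Step 1 we may, with error $O(h^{k+1})$, follow the modified equation of (5.6) backward from $B=y_0=0$ at $\theta=-2$.

Where $F=0$, both $y$ and $y_0-y_1B$ are constant, also for the modified equation. The correction terms in $\dot B$ are multiples of higher derivatives of $\chi$, and they integrate to zero across each transition of $\chi$. Hence $B=y_2$ and $y_0=y_1y_2$ at $\theta_2$.

On $[\theta_1,\theta_2]$ the subspace $B=y_2$ is invariant, and (5.6) restricts to (4.2). Lemma 4.1 gives $y_0-y_1B=-\mu h^k+O(h^{k+1})$ at $\theta_1$. At $\theta=-3$ we have $B=0$ again. Therefore
$$(\eta_\zeta,\eta_\sigma)=(-\mu h^kJ\zeta,\,0)+O(h^{k+1})\qquad\text{at }\theta=-3. \tag{5.7}$$

*Step 3. The solenoid amplifies the error.* For $\theta\le-3$, the variables $\theta,\zeta,\sigma$ and $\bar\eta=(\eta_\zeta,\eta_\sigma)$ form a closed subsystem. Put $m=\eta_\zeta\cdot J\zeta$.

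During the first third of a period, the exact flow rotates $\zeta$ and $\eta_\zeta$ by the same angle. It therefore preserves $m$ and $|\bar\eta|$. During the rest of the period, covectors are pulled back by $S$. Mark the values at the end of a period by $+$. From (5.3) and $\psi(\zeta)=\zeta^+-\kappa\sigma$, the exact flow satisfies
$$|m-2m^+|\le5\kappa|\bar\eta^+|,\qquad|\bar\eta|\le\tfrac83|m^+|+4\kappa|\bar\eta^+|. \tag{5.8}$$

The subspace $\bar\eta=0$ is invariant for the exact field, and hence for the modified field. The exact equation thus has the form $\dot{\bar\eta}=\mathcal M(z)\bar\eta$, and the modified one is $\dot{\bar\eta}=(\mathcal M(z)+O(h))\bar\eta$. Consequently the numerical orbit satisfies (5.8) with additional errors of at most $Ch|\bar\eta^+|+Ch^{k+1}$.

Suppose that
$$|\bar\eta^+|\le2|m^+|,\qquad|m^+|\ge\tfrac12|\mu|h^k. \tag{5.9}$$
The additional errors are then $O(h|m^+|)$. For small $h$ we obtain $|m|\ge\frac32|m^+|$ and $|\bar\eta|\le3|m^+|\le2|m|$. So (5.9) propagates backward by one period. It holds at $\theta=-3$ by (5.7).

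After $j-1$ periods we have $|m|\ge\frac12|\mu|h^k(3/2)^{j-1}$. Since $|p-\nabla V|\ge\frac45|m|$ over $\Omega_j$, this proves (4.1). The last assertion of Theorem 4.1(b) follows from $|p-\nabla V|\le L+L_0$. $\square$

**Remark 5.1.** The Hamiltonian check does not detect this failure. Each step changes $H$ by $O(h^{r+1})$, and the orbits in (4.1) reach any fixed neighborhood of $x=0$ in time $O(\log(1/h))$. So $H$ varies by only $O(h^r\log(1/h))$ along the whole extension.

## 6. Conclusion

Under Assumptions 1–3, symplectic algorithms compute the optimal cost from the numerical stable manifold with an error linear in the horizon, up to horizons of order $h^{-r}$. For fully actuated systems there is no restriction on the horizon. Among B-series methods with constant step size, only the conjugate symplectic ones pass the logarithmic horizon on every problem of the class.

These results concern the orbits that the discrete system possesses. They do not estimate the work needed to locate the cheapest one, and the example depends on the method. We do not know whether the restriction $h^r(1+V(x))\le c$ can be removed under Assumptions 1–3. The indefinite Hamiltonians of $H^\infty$ control are not covered.

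## Appendix

### A.1. Proof of Theorem 3.1

We use a simple form of the saddle point theorem [16].

**Lemma A.1.** *Let $\mathcal A(\Delta,P)=\Delta\cdot P+\mathcal B(\Delta,P)$ on $\mathbb R^n\times\mathbb R^n$, where $\mathcal B$ is smooth and $|\nabla\mathcal B|\le m$. For every $\Delta^0$ there is a critical point at which $\mathcal A\le\sup_P\mathcal A(\Delta^0,P)$.*

*Proof.* Along the negative gradient flow, $a=\Delta+P$ and $b=\Delta-P$ satisfy $|\dot a+a|\le2m$ and $|\dot b-b|\le2m$. Parametrize the plane $\Delta=\Delta^0$ by $b(0)$. For each $t$, the map $b(0)\mapsto e^{-t}b(t)$ is within $2m$ of the identity, so it has a zero by Brouwer's theorem. The corresponding solution has $|b|\le2m$ on $[0,t]$.

Letting $t\to\infty$ along a subsequence, we obtain a bounded forward orbit that starts on the plane. Its limit set contains the required critical point. $\square$

*Step 1. The lower bound.* Let $(z_n)$ be an $(L,N)$-orbit of any method of order $r$, with $x_0=x$. On $[nh,(n+1)h)$, let $x(t)$, $u(t)$ and $\ell(t)$ be the state, control and running cost of $\varphi_{t-nh}(z_n)$. Spread each jump of $x(t)$ linearly over the preceding step. This gives a Lipschitz curve $y(t)\to0$ with
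$$|y(t)-x(t)|\le Ch^{r+1},\qquad\dot y=f(y)+g(y)u+O(h^r).$$
Put $v(t)=V(y(t))$. As long as $v\ge h^r$, (F1) gives $\ell(t)\ge c\min(1,v)$, and (F3) gives
$$-\dot v\le\ell(t)+Ch^r\min(1,|y|)\le\ell(t)\big(1+Ch^r(1+v^{-1/2})\big).$$
If $V(x)\ge h^r$, the cost is therefore at least
$$\int_{h^r}^{V(x)}\frac{dv}{1+Ch^r(1+v^{-1/2})}\ge V(x)-Ch^r(1+V(x)).$$
If $V(x)<h^r$, the bound is trivial.

It remains to construct one exact orbit of small cost. Put $\varepsilon=h^r(1+V(x))$. We use a large parameter $M$, fixed in Step 5. Constants $C$ may depend on $M$, while $C_0$ and $C_1$ do not. We take $\varepsilon$ small after choosing $M$.

*Step 2. Truncation.* Let $M\ge L_0+3$, and set
$$\hat H(x,p)=\chi_0(|p|)H(x,p)-\rho(|p|).$$
Here $\chi_0$ is smooth, equals $1$ on $[0,M+2]$, and vanishes on $[M+3,\infty)$. The function $\rho$ is smooth, convex, zero on $[0,M]$ and affine at infinity, with $\rho'(M+1)\ge1$. We take $\rho'$ and $\rho''$ so large on $[M+2,M+3]$ that $\hat H$ is concave in $p$.

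All derivatives of $\hat H$ of positive order are bounded. For small $h$, its time-$h$ flow $(x,p)\mapsto(X,P)$ thus has the global generating function
$$\hat G(x,P)=\int_0^h\hat\ell\,dt+P\cdot(X-x),\qquad\hat\ell=\hat H-p\cdot\hat H_p,$$
and $\nabla\hat G$ is bounded.

The function $\hat G$ is concave in $P$. Indeed, $\hat G_{PP}=Y(h)$, where
$$\dot Y=\hat H_{pp}+\hat H_{px}Y+Y\hat H_{xp}+Y\hat H_{xx}Y,\qquad Y(0)=0.$$
Let $U(t)=I+O(h)$ be the transition matrix of $\hat H_{px}+\frac12Y\hat H_{xx}$ from time $t$ to time $h$. Then
$$\hat G_{PP}=\int_0^hU\hat H_{pp}U^T\,dt\le0. \tag{A.1}$$

Let $\chi_1(P)$ be a cutoff equal to $1$ for $|P|\le M-2$ and to $0$ for $|P|\ge M-1$. Put $G=\hat G+\chi_1k_h$. Then $G=G^\Phi$ for $|P|\le M-2$, and $\|G-\hat G\|_{C^2}\le Ch^{r+1}$ by (2.4). Note that $G$ need not be concave.

Choose a smooth $W\ge V$ with bounded gradient and $W=V$ on $2\mathcal O$. It is obtained by gluing $V$ to a mollification of $V$ plus a constant. By (F4), there is a smooth $W_h$ that equals $U_h$ on $\mathcal O$ and has $\|W_h-W\|_{C^1}\le Ch^r$. We require $M\ge\sup|\nabla W|+1$.

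*Step 3. A critical point.* Choose $v_0,q_0>0$ such that $\{V\le3v_0\}\subset\mathcal O$ and $q\ge q_0$ on $\{V\ge v_0\}$. Let $T=\nu h$ be the least multiple of $h$ with $q_0T\ge V(x)+2$. With $x_0=x$, define
$$\mathcal A=\sum_{n=0}^{\nu-1}\big[G(x_n,p_{n+1})+p_{n+1}\cdot(x_n-x_{n+1})\big]+W_h(x_\nu).$$
In the variables $\Delta_n=x_{n-1}-x_n$ and $p_n$, $1\le n\le\nu$, this function has the form required by Lemma A.1.

Insert the optimal trajectory $x_n^*=x^*(nh)$ from (F2). It satisfies $V(x^*_\nu)\le v_0$. The concave function $P\mapsto\hat G(x_n^*,P)+P\cdot(x_n^*-x_{n+1}^*)$ is critical at $p^*((n+1)h)$, so its maximum is the cost of that step. Hence $\sup_p\mathcal A(x^*,p)\le V(x)+C\varepsilon$.

Lemma A.1 gives a critical point with $\mathcal A\le V(x)+C\varepsilon$. It satisfies
$$x_{n+1}=x_n+G_P(x_n,p_{n+1}),\quad p_n=p_{n+1}+G_x(x_n,p_{n+1}),\quad p_\nu=\nabla W_h(x_\nu), \tag{A.2}$$
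where the second equation for $n=0$ defines $p_0$.

*Step 4. The critical orbit is nearly optimal.* On each step, let $z(t)=(x(t),p(t))$ be the solution for $\hat H$ with initial position $x_n$ and final costate $p_{n+1}$. By (A.2), its endpoints are within $Ch^{r+1}$ of $z_n$ and $z_{n+1}$. Its jumps thus have total size at most $C\varepsilon$, and the $n$th term of $\mathcal A$ is $\int\hat\ell\,dt+O(h^{r+1})$.

Between the jumps put $\gamma=\hat\ell+\frac d{dt}V(x(t))$. Since $W_h\ge V-Ch^r$,
$$\int_0^T\gamma\,dt\le C\varepsilon. \tag{A.3}$$
By (F3) and concavity, for some $\xi\in\partial V(x(t))$,
$$\gamma=\hat H(x,p)+\hat H_p(x,p)\cdot(\xi-p)\ge H(x,\xi)\ge0.$$
For $|p|\le M+2$ we expand this expression and use $\rho(s)\le(s-M)\rho'(s)$. This gives
$$\gamma\ge\tfrac12|g^T(p-\xi)|^2+\rho'(|p|),\qquad\hat\ell\ge\ell. \tag{A.4}$$

We have $|p(T)|\le M$ and $|\dot p|\le C$. If $|p|$ reached $M+2$, it would spend a time at least $1/C$ in $[M+1,M+2]$, where $\gamma\ge1$. This contradicts (A.3). Hence $|p|<M+2$ throughout. With $u=-g^Tp$, the equations between the jumps are
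$$\dot x=f+gu-\nabla_p\rho,\qquad\dot p=-\partial_x(f+gu)^Tp-\nabla q. \tag{A.5}$$
Moreover, (A.3) and (A.4) give $\int_0^T\rho'(|p|)\,dt\le C\varepsilon$ and
$$\int_s^t\ell+V(x(t))\le V(x(s))+C\varepsilon,\qquad0\le s\le t\le T. \tag{A.6}$$

By (A.6) and the choice of $T$, we have $V(x(s))\le v_0$ at some time $s$. Then $V(x_\nu)\le2v_0$, so $z_\nu$ lies on the local manifold of (F4). In particular $\hat H(z_\nu)=O(h^r)$. Since $\hat H$ changes only at the jumps, $|\hat H|\le C\varepsilon$ on $[0,T]$.

*Step 5. The truncation is never used.* Consider an interval $[s,s+T_0]\subset[0,T]$. By (A.3) and (A.4), $\int|u|^2\le C_0$ on this interval. Also $f\cdot p=\hat H+\rho+\frac12|u|^2-q$, and $\rho\le2\rho'$. After enlarging $C_0$,
$$\int_s^{s+T_0}\big(|g^Tp|+|f\cdot p|\big)\,dt\le C_0.$$

Let $y$ solve (2.1) with the same control $u$ and with $y(s)=x(s)$. Gronwall's inequality and (A.5) give $|y-x|\le C\varepsilon$ on this interval. By (A.6), $(y,u)$ is $\delta$-optimal.

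Let $\eta$ solve the homogeneous adjoint equation along $(y,u)$, with $\eta(s+T_0)=p(s+T_0)$. Its transition matrices are bounded in terms of $\int|u|$, and hence independently of $M$. The difference $p-\eta$ is driven by $\nabla q$ and by terms of total size $C\varepsilon\le1$. It is therefore bounded independently of $M$. Assumption 3 now yields
$$|p(s)|\le\tfrac12|p(s+T_0)|+C_1.$$

Within time $T_0$ of $T$, Gronwall's inequality gives $|p|\le C_1$ directly, after enlarging $C_1$. Thus $|p|\le2C_1$ on $[0,T]$. We fix $M\ge2C_1+3$. Then $G=G^\Phi$ near all the points used in (A.2), so $z_{n+1}=\Phi_h(z_n)$. Continuing by (F4), we obtain an $(M,\infty)$-orbit.

*Step 6. Its cost.* By (A.6),
$$\sum_{n<\nu}\ell_h(z_n)\le V(x)-V(x_\nu)+C\varepsilon.$$
Near $0$, the exact flow satisfies $\ell+\frac d{dt}V=\frac12|g^T(p-\nabla V)|^2$. For $n\ge\nu$, (F4) therefore gives
$$\ell_h(z_n)\le V(x_n)-V(x_{n+1})+Ch^{r+1}|z_n|.$$
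By exponential decay, these terms sum to at most $V(x_\nu)+Ch^r$. The total cost is at most $V(x)+C\varepsilon$. This proves the theorem for $L\ge M$. $\square$

### A.2. Proof of Theorem 3.2

Full actuation gives $\ell_h(z)\ge ch\min(1,|z|^2)$ on $\Sigma_L$. Also $|\Phi_h(z)-\varphi_h(z)|\le Ch^{r+1}\min(1,|z|)$. By dynamic programming and (F1), an exact orbit satisfies
$$V(x_n)-V(x_{n+1})\le\ell_h(z_n)+Ch^{r+1}\min(1,|z_n|^2)\le(1+Ch^r)\,\ell_h(z_n).$$
Summation gives the lower bound.

For the upper bound, repeat Step 2 of Section A.1 with $\rho$ quadratic at infinity, chosen so that $\hat H_{pp}\le-aI$. The second derivatives of $\hat H$ remain bounded, as does $\hat H_x$. By (A.1), both $\hat G_{PP}$ and $G_{PP}$ are at most $-\frac13ahI$ for small $h$. Hence
$$\lambda(x,y)=\max_P\,[G(x,P)+P\cdot(x-y)]$$
is smooth. For $|P|\le M-2$ we have $G=hH+O(h^2)$ in $C^2$, and $G$ vanishes to second order at the origin. For small $h$, with $C_0$ independent of $M$, we obtain:

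1. $\lambda(x,y)\ge G(x,0)\ge0$.
2. $\lambda(x,y)\ge m|y-x|-C_0(1+m^2)h$ for $0\le m\le M-2$.
3. If $|y-x|\le mh$, then $\lambda(x,y)\le C_0(1+m^2)h$, and the maximizer has $|P|\le C_0(1+m)$.

By (2.4), $|\chi_1k_h|\le Ch^{r+1}\min(1,|x|^2+|P|^2)$. Along the optimal orbit $z_n^*=z^*(nh)$, the strong concavity of $\hat G$ then gives
$$\lambda(x_n^*,x_{n+1}^*)\le\ell_h(z_n^*)+Ch^{r+1}\min(1,|z_n^*|^2)\le(1+Ch^r)\,\ell_h(z_n^*).$$

Minimize $\sum_{n\ge0}\lambda(x_n,x_{n+1})$ over infinite sequences with $x_0=x$. A minimizer exists by properties 1 and 2, a diagonal argument and Fatou's lemma. The minimum is at most $(1+Ch^r)V(x)$. Let $p_{n+1}$ be the maximizer in $\lambda(x_n,x_{n+1})$. Then the first two equations of (A.2) hold, again with the second defining $p_0$.

We bound the costate by the a priori compactness argument of Mather [13]. Below, $C_1,\dots,C_4$ are independent of $M$. Take any block of $\lceil1/h\rceil$ steps, and let $l=\sum|x_{n+1}-x_n|$ be its length. Replace it by a straight path with steps of length at most $h$. The number of steps may change, since the sum is infinite and autonomous.

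By minimality and property 3, the action of the block is at most $2C_0(l+1)$. Property 2 with $m=2C_0+1$ gives $l\le C_1$. Some step then has length at most $C_1h$, so $|p_n|\le C_2$ somewhere in the block.

Each step changes $p$ by $O(h)$. While $|p|\le M-2$, the steps are those of $\Phi_h$, and each changes $H$ by $O(h^{r+1})$. Moving through the block in either direction, we thus keep $H\ge-C_3$. By full actuation this forces $|p|\le C_4$. If $M\ge\max(C_4,2C_0)+3$, the orbit never reaches the truncation.

Thus $(z_n)$ is an exact orbit of $\Phi_h$ in $\Sigma_M$. Its action $\lambda(x_n,x_{n+1})$ equals $G^\Phi-P\cdot G^\Phi_P$ at $(x_n,p_{n+1})$. The same expression for $G^\varphi$ is the cost of the exact arc. By (2.4),
$$\lambda(x_n,x_{n+1})=\ell_h(z_n)+O\big(h^{r+1}\min(1,|z_n|^2)\big).$$
The cost is therefore at most $(1+Ch^r)V(x)$. Since it is finite, $z_n\to0$. $\square$

### A.3. Proof of Lemma 4.1

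Let $\mathcal T$ be the vector space spanned by rooted trees, graded by the number of vertices. Elementary differentials are linearly independent, so we identify trees with them:
$$\bullet=X,\qquad[\tau_1,\dots,\tau_m]=X^{(m)}(\tau_1,\dots,\tau_m).$$
Let $D$ be differentiation along $X$. It acts on $\mathcal T$, and on $\mathcal T\otimes\mathcal T$ by the Leibniz rule.

*Step 1. The algebraic obstruction.* This step is a version of the argument in [5]. For $\tau=[\tau_1,\dots,\tau_m]$, let $\hat\tau_i$ be $\tau$ with the branch $\tau_i$ removed, and put
$$\partial\tau=\sum_i(\tau_i\otimes\hat\tau_i+\hat\tau_i\otimes\tau_i).$$
Write $u\circ v$ for the tree obtained by grafting $v$ onto the root of $u$. With the usual normalization of coefficients, $\partial b_j=0$ is the condition $b(u\circ v)+b(v\circ u)=0$.

A B-series is symplectic exactly when its modified field satisfies this condition for all $j$. Moreover, $\partial b_j=0$ implies that $b_j$ maps the field of a Hamiltonian $H$ to that of a polynomial in the derivatives of $H$ [11, IX.9].

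The map $\partial$ is onto the symmetric tensors. Indeed, $\partial(u\circ v)$ is $u\otimes v+v\otimes u$ plus symmetrized products with one factor smaller than $u$, so induction on the size of $u$ applies. Also, from
$$D[\tau_1,\dots,\tau_m]=[\bullet,\tau_1,\dots,\tau_m]+\sum_i[\tau_1,\dots,D\tau_i,\dots,\tau_m]$$
we obtain
$$\partial(D\tau-[\tau])=D\,\partial\tau. \tag{A.7}$$

Suppose that $\partial b_j=0$ for $j\le k$. This is true for $k=r$. A change of variables $\mathrm{id}+h^kc$, with $c\in\mathcal T$ of degree $k$, leaves these terms unchanged and adds $Dc-[c]$ to $b_{k+1}$.

If $\partial b_{k+1}$ lies in $D(\mathcal T\otimes\mathcal T)$, then by symmetrization it is $D$ of a symmetric tensor. By (A.7) and surjectivity, we can choose $c$ so that the new term satisfies $\partial b_{k+1}=0$. For $k=1$ we take $c=0$.

If this process never stops, $\Phi$ is conjugate symplectic, and truncation gives the conclusion of (a). Otherwise, after finitely many changes,
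$$\partial b_j=0\quad(j\le k),\qquad\mathsf m:=\partial b_{k+1}\notin D(\mathcal T\otimes\mathcal T). \tag{A.8}$$
We show that (A.8) gives the conclusion of (b) and excludes conjugate symplecticity.

*Step 2. Reduction to an integral.* Let $X$ be of the form (4.2), and let $I=y_0-y_1y_2$. Define $\langle u\otimes v\rangle$ as the $y_1$-component of $u$ times the $y_2$-component of $v$. Differentiating $I'X=0$ repeatedly, and using that $I$ is quadratic, we get
$$I'\tau=\langle\partial\tau\rangle.$$

Outside $[\theta_1,\theta_2]$, a B-series change of variables at most translates $\theta$. It therefore does not affect the total change of $I$ during a crossing. Under (A.8), this change is
$$h^k\int\langle\mathsf m\rangle\,dt+O(h^{k+1}), \tag{A.9}$$
where the integral is taken along the exact solution. For a conjugate symplectic method, the same computation gives $O(h^{k+1})$. It remains to find $F$ for which the integral in (A.9) is a nonzero constant.

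*Step 3. A spanning set adapted to $D$.* Let $s$ be a rooted tree with an integer $n_v\ge0$ at each vertex. Define $E(s,n)\in\mathcal T$ by placing the tensor $D^{n_v}X^{(m)}$ at each vertex $v$ with $m$ children, and contracting along the edges.

Given a tree $\tau$, delete its nonroot leaves and call the result $s$, its *skeleton*. Let $n_v$ be the number of leaves deleted at $v$. Expansion of the derivatives shows that $E(s,n)$ is $\tau$ plus trees of the same degree with larger skeletons. By descending induction, $\mathcal T$ is spanned by those $E(s,n)$ that have $n_v\ge1$ at every nonroot leaf of $s$.

For an ordered pair $\mathbf s=(s_1,s_2)$, attach a variable $\xi_v$ to each vertex. Define $E(\mathbf s,P)$ for polynomials $P$ by linearity from
$$E\Big(\mathbf s,\prod\xi_v^{n_v}\Big)=E(s_1,n)\otimes E(s_2,n).$$
The Leibniz rule gives $DE(\mathbf s,P)=E(\mathbf s,P\sum_v\xi_v)$.

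Write $\mathsf m=\sum_{\mathbf s}E(\mathbf s,P_{\mathbf s})$, a finite sum over nonisomorphic pairs. We may assume that $P_{\mathbf s}$ is divisible by $\xi_v$ for every nonroot leaf $v$. By averaging, we may also assume that it is invariant under the automorphisms of $\mathbf s$. By (A.8), some $P_{\mathbf s}$ is not divisible by $\sum\xi_v$. Fix such a pair $\mathbf s$ with the fewest vertices.

*Step 4. The test system.* Index the coordinates of $y$ by the vertices of $\mathbf s$, with the two roots numbered $1$ and $2$. Set
$$F_v(\theta,y)=a_v(\theta)\prod_{u\text{ child of }v}y_u,\qquad a_v\in C_c^\infty(-3,-2).$$
This system is triangular, so its flow is complete.

A term $E(\mathbf s',P_{\mathbf s'})$ whose polynomial is divisible by $\sum\xi_v$ contributes the derivative of a compactly supported function to $\langle\mathsf m\rangle$. Its integral is zero.

Expand any other term as a sum over labelings of the vertices of $\mathbf s'$ by coordinates, with the roots labeled $1$ and $2$. The label $y_0$ gives zero, because $X$ does not depend on $y_0$. The label $\theta$ also gives zero, because $\dot\theta=1$ and every nonroot vertex carries at least one derivative. By the form of $F$, the children of a vertex labeled $v$ must be labeled by distinct children of $v$.

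A nonzero labeling is therefore an embedding of $\mathbf s'$ into $\mathbf s$ that preserves the roots. By minimality, it is an isomorphism. Consequently
$$\int\langle\mathsf m\rangle\,dt=|\mathrm{Aut}\,\mathbf s|\int\Big[P_{\mathbf s}\big((\partial_{t_v})_v\big)\prod_va_v(t_v)\Big]_{t_v=\theta}\,d\theta, \tag{A.10}$$
which does not depend on the initial data.

Since $P_{\mathbf s}$ is not divisible by $\sum\xi_v$, there are real numbers $\lambda_v$ with $\sum\lambda_v=0$ and $P_{\mathbf s}(\lambda)\ne0$. Choose $a_1\ge0$, not identically zero. For $v\ne1$, let $a_v=e^{\lambda_v\theta}$ near the support of $a_1$. Integration by parts turns (A.10) into
$$\mu=|\mathrm{Aut}\,\mathbf s|\,P_{\mathbf s}(\lambda)\int a_1(\theta)e^{-\lambda_1\theta}\,d\theta\ne0.$$
This completes the proof. $\square$
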